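\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Publishing Pseudonymized Search Logs --\\ What Differential Privacy Costs Beyond $k$-Anonymity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A search log whose user-ids and keywords have been replaced by random numbers still shows which users share which keywords, including the infrequent ones. Such a log is $k$-anonymous if its symmetries can move every user to at least $k$ positions. We ask how many more histories must be changed to achieve differential privacy than to achieve $k$-anonymity.

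Consider $U$ users with at most $m$ keywords each, where $m\ge3$ is fixed and $2^{(\log\log U)^3}\le k\le U/\log^3U$. We prove that the number of $k$-anonymous logs is $2^{U/(\log k)^{\Theta(1)}}$. The upper bound uses the classification of finite simple groups. For fixed $\epsilon$ it yields an $\epsilon$-differentially private, though inefficient, algorithm that on \emph{every} log changes in expectation only $o(U)$ more histories than the optimal $k$-anonymization. We also show that under $\epsilon$-differential privacy the worst-case excess is at least $U^{1-o(1)}$, even for some $k=U^{1-o(1)}$.

We end with an application outside privacy. For every $\gamma>0$ there is a fixed valency with at least $2^{n^{1-\gamma}}$ vertex-transitive graphs on at most $n$ vertices, for all large $n$. Every fixed valency has only $2^{o(n)}$ of them.
\end{abstract}

\section{Introduction}

\emph{Whenever you have to do with a structure-endowed entity $\Sigma$ try to determine its group of automorphisms.} --- Hermann Weyl.

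\emph{You're all individuals!} --- Monty Python's Life of Brian.

\medskip
How much utility does a search engine company give up when it replaces $k$-anonymity by a rigorous privacy guarantee? G\"otz, Machanavajjhala, Wang, Xiao and Gehrke~\cite{GMWXG} studied this question for the frequent items of a search log. In their experiments the private algorithm ZEALOUS, found independently by Korolova et al.~\cite{KKMN}, was about as useful as a $k$-anonymous release. They left open how to publish useful information about infrequent items.

The name of a rare keyword can identify a user. A publisher may still hope to release the structure of the whole log, with the names of both users and keywords replaced by random numbers. This step alone is known to be unsafe~\cite{KNPT}, so some histories have to be changed as well. In this paper we compare the numbers of changes that the two guarantees require.

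An attacker who knows all histories can locate a user in a pseudonymized log only up to a symmetry of the log. So $k$-anonymity means that the automorphism group moves every user to at least $k$ positions~\cite{Hay,Wu}. This includes logs in which every history is repeated $k$ times, but it allows much more. A log can be $k$-anonymous although all its histories are different and all its keywords are rare. The comparison with differential privacy turns on how much information such a log can hold.

We begin with two negative results, both for three keywords per user. One might expect that making $U$ users indistinguishable in groups of $k$ leaves about $U/k$ histories' worth of information. In fact, for $\log^2U\le k\le U/\log^3U$, a $k$-anonymous log can hold $\Omega(U/(\log k)^{7/2})$ bits (Theorem~\ref{thm:many}). Moreover, for fixed $\epsilon$ and some $k=U^{1-o(1)}$, every $\epsilon$-differentially private algorithm changes an expected $U^{1-o(1)}$ histories of some log that is already $k$-anonymous (Theorem~\ref{thm:lower}).

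We then prove our main result: symmetry does always compress a log. With at most $m$ keywords per user and $k$ at least a fixed power of $\log(mU)$, a $k$-anonymous log holds
\[
O\!\left(\frac{mU\log\log(mU)}{\sqrt{\log k}}\right)
\]
bits (Theorem~\ref{thm:few}). Nothing is assumed about keyword frequencies or about the group. Consequently the exponential mechanism matches the optimal $k$-anonymization of every log, up to this quantity divided by $\epsilon$ (Theorem~\ref{thm:alg}). For fixed $m$ and $\epsilon$ the excess is $o(U)$ as soon as $\log k/(\log\log U)^2\to\infty$. This is an asymptotic statement about what is possible, and the algorithm is not efficient.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:neg} contains the negative results and Section~\ref{sec:pos} the algorithm. After reviewing related work, we turn in Section~\ref{sec:beyond} to the number of vertex-transitive graphs. The two longest proofs are in the appendix.

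\section{Preliminaries}\label{sec:prelim}

\subsection{Search Logs}

A \emph{search log} $S$ has $U$ users. The \emph{history} $S_u$ of user $u$ is a set of at most $m$ keywords from an infinite domain. Longer histories are assumed to have been truncated, as in the first step of ZEALOUS. The numbers $U$ and $m$ are public. We write $\log$ for the binary logarithm and put
\[
\lambda=\lceil\log((m+1)U)\rceil .
\]

An \emph{isomorphism} of logs consists of a bijection between their users and a bijection between the keywords that occur in them, which together carry histories to histories. Replacing all names by random numbers reveals exactly the isomorphism class, which we call the \emph{pseudonymized log}. Our algorithms output pseudonymized logs with the same $U$ and $m$. The group of isomorphisms from $S$ to itself is $\Aut(S)$.

\subsection{Disclosure Limitations}

\begin{definition}[$k$-anonymity, after \cite{Hay,Wu}]\label{def:anon}
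A log $S$ is \emph{$k$-anonymous} if every orbit of $\Aut(S)$ on the users has size at least $k$. We write $N(U,m,k)$ for the number of $k$-anonymous logs up to isomorphism.
\end{definition}

Motwani and Nabar~\cite{MN} require that every history occur at least $k$ times. We call such a log \emph{$k$-duplicate}. It is $k$-anonymous, since users with equal histories can be exchanged.

\begin{definition}[$\epsilon$-differential privacy \cite{DMNS}]
An algorithm $\mathcal A$ is \emph{$\epsilon$-differentially private} if replacing one history of its input changes the probability of each output by a factor of at most $e^\epsilon$.
\end{definition}

This implies both relaxations studied in~\cite{GMWXG}, probabilistic differential privacy and indistinguishability.

\subsection{Utility Measure}

\begin{definition}[distortion]
The \emph{distortion} $\dist(S,T)$ is the least number of histories of $S$ that must be replaced to obtain a log isomorphic to $T$. For $k\le U$, let $\OPT_k(S)$ be the minimum of $\dist(S,T)$ over all $k$-anonymous logs $T$.
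\end{definition}

Distortion is a metric on pseudonymized logs. No method of achieving $k$-anonymity has distortion below $\OPT_k(S)$ on input $S$.

\section{Negative Results}\label{sec:neg}

Both results of this section hide information in the right-hand side of a symmetric system of linear equations.

\subsection{Logs from Linear Equations}

Let $G$ be the elementary abelian group of order $2^\ell$ with generators $g_1,\dots,g_\ell$, and let $R=\F[G]$ be its group algebra. A \emph{presentation} of an $R$-module $M$ is an $R$-linear map $A\colon R^a\to R^b$ with $M=R^b/A(R^a)$. The standard basis vectors $f$ of $R^b$ are the \emph{generators}, and the images of those of $R^a$ are the \emph{relations}. The \emph{weight} of an element of $R^b$ is its number of nonzero coordinates in the $\F$-basis $\{gf\}$. The \emph{size} $\sigma$ of the presentation is the total weight of its relations. We assume that $\sigma\ge\ell$, that no relation is zero, and that every generator occurs in some relation.

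The next lemma adapts the construction of Cai, F\"urer and Immerman~\cite{CFI}.

\begin{lemma}\label{lem:gadget}
Given a presentation of size $\sigma$, there are logs $X_\beta$, one for each $\beta\in R^b$, all with the same number $U_0=O(\sigma2^\ell)$ of users and with one to three keywords per user, such that:
\begin{enumerate}
\item $\dist(X_\beta,X_0)$ is at most the weight of $\beta$. Indeed the two logs differ in just that many histories.
\item If the image of $\beta$ in $M$ is fixed by $G$, then $X_\beta$ is $2^\ell$-anonymous.
\item The $\beta$ for which $X_\beta$ lies in a given isomorphism class have at most $(3U_0)^{O(\sigma)}$ different images in $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $Ay=\beta$ as a system over $\F$, with a variable for each pair (relation, $g$) and an equation for each pair (generator, $g$). Each equation $E$ has the form $y_1+\dots+y_d=\beta_E$ with $d\ge1$. List its variables in a $G$-invariant order. Using new variables $w_0,\dots,w_d$ for each $E$, replace it by the \emph{short equations}
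\[
w_0=\beta_E,\qquad w_i=w_{i-1}+y_i\quad(1\le i\le d),\qquad w_d=0 .
\]
Different short equations have different sets of variables. Every variable is now a pair $(\tau,g)$, where $\tau$ is one of $O(\sigma)$ types.

The keywords are the pairs $(y,v)$ for variables $y$ and $v\in\F$, a keyword $P_g$ for each $g\in G$, and $O(\sigma)$ \emph{markers}. The markers are the types $\tau$ and the pairs $(i,v)\in[\ell]\times\F$. The log $X_\beta$ has the following histories:
\begin{enumerate}
\item[(a)] $\{P_g,(i,v)\}$ for each $g$ and $i$, where $v$ is the exponent of $g_i$ in $g$;
\item[(b)] $\{P_g,\tau,(y,v)\}$ for each variable $y=(\tau,g)$ and each $v$;
\item[(c)] for each short equation and each assignment to its variables that satisfies it, the set of pairs $(y,v)$ in the assignment.
\end{enumerate}
The bit $\beta_E$ affects only the history $\{(w_0,\beta_E)\}$, which proves claim 1.

Consider a renaming $(y,v)\mapsto(y,v+t_y)$. It carries $X_\beta$ to $X_{\beta'}$ exactly when $t$ solves the short equations for $\beta+\beta'$. Such a $t$ exists exactly when $\beta$ and $\beta'$ have the same image in $M$. Translation by $g\in G$ is an isomorphism from $X_\beta$ to $X_{g\beta}$. Under the hypothesis of claim 2 we can follow it by such a renaming and obtain an automorphism of $X_\beta$. Every user is indexed by an element of $G$, and this automorphism multiplies the index by $g$. This proves claim 2.

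An isomorphism $X_\beta\to X_{\beta'}$ that fixes the markers fixes each $P_g$ by (a), and so preserves each pair $\{(y,0),(y,1)\}$ by (b). It is therefore a renaming as above, and $\beta,\beta'$ have the same image in $M$. Now fix a log $Z$ and choose an isomorphism $X_\beta\to Z$ whenever there is one. The images of the markers determine the image of $\beta$ in $M$, and $Z$ has at most $3U_0$ keywords. This proves claim 3.
\end{proof}

We need a module with a small presentation and many fixed elements. Let $\ell$ be even and put $x_i=1+g_i$, so that $x_i^2=0$. For $J\subseteq[\ell]$ write $x_J=\prod_{i\in J}x_i$ and $g_J=\prod_{i\in J}g_i$. Let
\[
M_\ell=R/(e_1,\dots,e_\ell),
\]
where $e_s$ is the $s$-th elementary symmetric polynomial in the $x_i$. This is a known ring, the mod 2 cohomology of a two-row Springer variety~\cite{Kho}. We prove the facts we use. Call $J$ a \emph{Dyck set} if it is the set of left endpoints of a noncrossing perfect matching of $[\ell]$. The number of Dyck sets is a Catalan number, of order $2^\ell/\ell^{3/2}$.

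\begin{lemma}\label{lem:module}
The module $M_\ell$ has a presentation of size $O(\ell^2)$ in which one generator represents $1$. The elements $x_J$, for Dyck sets $J$, are fixed by $G$ and linearly independent in $M_\ell$.
\end{lemma}

\begin{proof}
Take generators $f_{i,s}$ for $0\le s\le i\le\ell$. For $i\ge1$ impose $f_{i,s}=f_{i-1,s}+x_if_{i-1,s-1}$, reading absent generators as zero. These relations say exactly that $f_{i,s}=e_s(x_1,\dots,x_i)f_{0,0}$. Adding $f_{\ell,s}=0$ for $s\ge1$ gives the presentation.

In $M_\ell[z]$ we have $\prod_i(1+zx_i)=1$ and $(1+zx_i)^2=1$. Hence
\[
\prod_{i\in J}(1+zx_i)=\prod_{i\notin J}(1+zx_i).
\]
Comparing coefficients of $z^{|J|}$ gives $x_J=0$ whenever $|J|>\ell/2$. So if $|J|=\ell/2$, then $x_ix_J=0$, that is $g_ix_J=x_J$, for all $i$.

Suppose that a nonempty sum of distinct Dyck monomials is zero. Among its sets choose $J$ with the largest sum of elements, and take its matching. Introduce a variable $y_\alpha$ with $y_\alpha^2=0$ for each arc $\alpha$, and send $x_i$ to $y_\alpha$ for both endpoints $i$ of $\alpha$. This sends $\prod_i(1+zx_i)$ to $1$, so it is a ring homomorphism on $M_\ell$. For $|J'|=\ell/2$, the image of $x_{J'}$ is nonzero exactly when $J'$ contains one endpoint of each arc. Any such $J'\ne J$ has a larger sum than $J$. So $x_J$ is the only term with a nonzero image, a contradiction.
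\end{proof}

\subsection{Insufficiency of Anonymity}

\begin{theorem}\label{thm:many}
There is a constant $c>0$ such that, for all sufficiently large $U$ and all $\log^2U\le k\le cU/\log^2U$,
\[
\log N(U,3,k)\ \ge\ \frac{cU}{(\log k)^{7/2}} .
\]
\end{theorem}

\begin{proof}
Choose an even $\ell$ with $k\le2^\ell<4k$. Apply Lemma~\ref{lem:gadget} to the direct sum of $t$ copies of $M_\ell$. For small $c$ we can take $t\ge1$ with $t=\Theta(U/(\ell^22^\ell))$ and $U_0\le U/2$. Add $U-U_0\ge k$ empty histories. This preserves $k$-anonymity and keeps non-isomorphic logs apart. By Lemma~\ref{lem:module},
\[
\log N(U,3,k)\ge\Omega(t2^\ell/\ell^{3/2})-O(t\ell^2\log U).
\]
Since $\log U\le2^{\ell/2}$, the first term dominates, and it is $\Omega(U/\ell^{7/2})$.
\end{proof}

Definition~\ref{def:anon} therefore permits a publisher to encode in its output one secret bit for each of $\Omega(U/\log^{7/2}U)$ users, while every user is hidden among $\Omega(U/\log^2U)$ others.

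\subsection{Impossibility of Cheap Differential Privacy}

A large family of logs need not be hard to publish, because its members may lie far apart. We now arrange that many of them lie close to one log, and use a packing argument as in~\cite{HT}.

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds for $m=3$, all sufficiently large $U$, and
\[
k=\big\lceil U\cdot2^{-C_\epsilon(\log U)^{2/3}}\big\rceil .
\]
Every $\epsilon$-differentially private algorithm has expected distortion at least $k$ on some log $S$ with $\OPT_k(S)=0$.
\end{theorem}

\begin{proof}
For large even $\ell$ put $h=1+\lceil(\epsilon\ell^2)^{1/3}\rceil$. Let $F\subseteq R$ be the $\F$-span of the $h$ monomials $x_J$ with $J\subseteq[h]$ and $|J|=h-1$. To the presentation of $M_\ell$ add a generator $f_\phi$ and the relation $f_\phi=\phi f_{0,0}$ for every $\phi\in F$. The module is unchanged, and the size is $\sigma=2^{O(h)}$. Take the largest even $\ell$ for which Lemma~\ref{lem:gadget} uses at most $U/2$ users, and pad with empty histories. Then $2^{\ell+1}\le U\le2^{\ell+O(h)}$.

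Consider the Dyck sets $J$ with $|J\cap[h]|=h-1$, and let $D$ be their number. Each has $r=\ell/2-h+1$ elements outside $[h]$. Put
\[
B=\binom{\ell-h}{r},\qquad \theta=1-\binom{\ell-h}{r-1}\Big/B=\frac{2(h-1)}{\ell}.
\]
The element of $[h]$ missing from $J$ can be any of $2,\dots,h$. By the ballot theorem each choice has $\theta B$ completions. Thus $D=(h-1)\theta B\ge2^{\ell-O(h)}$.

Expand $x_{J\setminus[h]}$ as the sum of $g_K$ over $K\subseteq J\setminus[h]$. Every sum of these $D$ monomials then has the form $\sum_K\phi_Kg_K$, where $\phi_K\in F$, $K\subseteq[\ell]\setminus[h]$ and $|K|\le r$. It is the image of $\beta=\sum_Kg_Kf_{\phi_K}$, whose weight is at most
\[
W=\sum_{i\le r}\binom{\ell-h}{i}\le\frac B\theta=\frac{D\ell^2}{4(h-1)^3}\le\frac{D}{4\epsilon}.
\]
Since $\sigma\log U=o(D)$, Lemmas~\ref{lem:gadget} and~\ref{lem:module} give $2^{D-o(D)}$ non-isomorphic $2^\ell$-anonymous logs, each differing from $X_0$ in at most $W$ histories.

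Suppose that $\mathcal A$ has expected distortion at most $\alpha$ on each of them. For each such log $X$, Markov's inequality and $W$ applications of differential privacy give
\[
\Pr[\dist(\mathcal A(X_0),X)\le2\alpha]\ge\tfrac12e^{-\epsilon W}\ge\tfrac12e^{-D/4}.
\]
Any one output is within distance $2\alpha$ of at most $(U(6U+1)^3)^{2\alpha}$ pseudonymized logs, since each replacement chooses a user and at most three of $6U$ keyword names. Summing over $X$ gives
\[
2^{D-o(D)}e^{-D/4}\le2\,(U(6U+1)^3)^{2\alpha}.
\]
Hence $\alpha=\Omega(D/\log U)$. Both $\alpha$ and $2^\ell$ are therefore at least $U2^{-O(h)}$, which is at least $k$ if $C_\epsilon$ is large enough.
\end{proof}

\section{Achieving Privacy}\label{sec:pos}

Our algorithm is the exponential mechanism of McSherry and Talwar~\cite{MT}, with the $k$-anonymous logs as its range.

\medskip
\noindent\textbf{Algorithm ORBIT} for Publishing a Pseudonymized Search Log\\
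\textbf{Input:} Search log $S$, integer $k\le U$, positive number $\epsilon$
\begin{enumerate}
\item List all $k$-anonymous pseudonymized logs $T$ with $U$ users and at most $m$ keywords per user.
\item Draw $T$ from the list with probability proportional to $\exp(-\epsilon\dist(S,T)/2)$.
\item Publish $T$.
\end{enumerate}

The difficulty lies in showing that the list is short.

\subsection{Counting Anonymous Logs}

\begin{theorem}\label{thm:few}
There is an absolute constant $C$ such that, for all $m\ge1$ and $\max(2,\lambda^{28})\le k\le U$,
\[
\log N(U,m,k)\le\frac{C\,mU\log\lambda}{\sqrt{\log k}} .
\]
\end{theorem}

One would like to describe a log by its automorphism group and one history per orbit. But writing down even one arbitrary permutation of the users takes about $U\log U$ bits. The following lemma exploits a symmetry without describing it.

Let a finite group $\Delta$ act on a set $I$ and on a disjoint union $\bigcup_{u\in I}Y_u$, with $\delta Y_u=Y_{\delta u}$. A \emph{section} $z$ chooses an element $z(u)$ of each $Y_u$. We regard sections and their restrictions as subsets of the union, so $\Delta$ acts on them. A section is \emph{homogeneous} if its stabilizer in $\Delta$ is transitive on $I$.

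We use a standard consequence of the orbit--stabilizer theorem:
\begin{quote}
$(*)$ If a finite group is transitive on $b$ points and the prime power $p^\nu$ divides $b$, then every orbit of a Sylow $p$-subgroup has size a power of $p$ that is at least $p^\nu$.
\end{quote}

\begin{lemma}\label{lem:chain}
Let $|I|=p^\nu$ with $p$ prime and $\nu\ge1$, and let $1\le|Y_u|\le q$ for all $u$. Then the homogeneous sections form at most $q^w$ orbits under $\Delta$, where $w=O(|I|/(p\sqrt\nu))$ with an absolute implied constant.
\end{lemma}

\begin{proof}
Fix a Sylow $p$-subgroup $P$ of $\Delta$. By $(*)$, the stabilizer of a homogeneous section has a transitive $p$-subgroup, and this is conjugate into $P$. So every orbit to be counted contains a section that is homogeneous for $P$. We may therefore assume that $\Delta$ is a $p$-group.

The Sylow $p$-subgroups of $\operatorname{Sym}(I)$ are iterated wreath products of cyclic groups. Hence we can identify $I$ with $\{0,\dots,p-1\}^\nu$ so that, for every $\delta\in\Delta$, the difference $(\delta u)_i-u_i$ modulo $p$ depends only on $u_1,\dots,u_{i-1}$. For $u,a\in I$ define
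\[
D(u,a)=\bigcup_{i=1}^\nu\big\{v\in I:\ v_j=u_j\text{ for all }j<i,\ \ 1\le(u_i-v_i)\bmod p\le a_i\big\}.
\]
These sets have three properties. First, $\delta D(u,a)=D(\delta u,a)$. Second, $D(u,u)$ is the set of lexicographic predecessors of $u$. Third, $D(u,a)\subseteq D(u,u)$ if $a\le u$ coordinatewise.

Partition $I$ into chains of the coordinatewise order. There is such a partition in which the number $w$ of chains is the largest number of vectors with a common coordinate sum~\cite{BTK}. This number is $O(p^{\nu-1}/\sqrt\nu)$~\cite{MR}.

We generate a random section $z'$, visiting the positions $u$ in lexicographic order. If $u$ is the least element of its chain, draw $z'(u)$ uniformly from $Y_u$. Otherwise let $a$ be the predecessor of $u$ in its chain, and draw $z'(u)$ uniformly from
\[
C_u=\big\{\delta z'(a):\ \delta\in\Delta,\ \delta a=u,\ \delta(z'|_{D(a,a)})=z'|_{D(u,a)}\big\}.
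\]
This set depends only on earlier choices. If it is empty, choose $z'(u)$ arbitrarily. We claim that $z'$ lands in any given orbit $\mathcal O$ of homogeneous sections with probability at least $q^{-w}$. Since orbits are disjoint, the claim proves the lemma.

For $z\in\mathcal O$ let $H_z(u,a)$ be the subgroup of $\Delta$ that fixes $u$ and maps $z|_{D(u,a)}$ to itself. Let $F_z(u,a)$ be the orbit of $z(u)$ under this subgroup. We have $\delta F_z(u,a)=F_{\delta z}(\delta u,a)$. As $z$ is homogeneous, the size $|F_z(u,a)|$ depends neither on $u$ nor on the choice of $z\in\mathcal O$. Call it $f(a)$.

Suppose that the choices before $u$ agree with some $z\in\mathcal O$. If we choose $z'(u)\in F_z(u,u)$, then the choices up to and including $u$ agree with $\delta z\in\mathcal O$ for some $\delta\in H_z(u,u)$. If $u$ is the least element of its chain, this happens with probability at least $f(u)/q$.

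Otherwise take $\delta_0$ in the stabilizer of $z$ with $\delta_0a=u$. The elements $\delta$ in the definition of $C_u$ form the coset $H_z(u,a)\delta_0$, so $C_u=F_z(u,a)$. The first and third properties give $H_z(u,u)\le H_z(u,a)$, so $C_u$ contains $F_z(u,u)$. We thus choose an element of $F_z(u,u)$ with probability $f(u)/f(a)$.

These lower bounds on the conditional probabilities do not depend on the earlier choices. Along a chain with largest element $u^*$, their product telescopes to $f(u^*)/q\ge1/q$. There are $w$ chains, which proves the claim.
\end{proof}

Applied directly to histories, the lemma has $\log q$ of order $m\lambda$, which is too large. We therefore first describe a \emph{skeleton} of the log, which confines each history to $m\lambda^7$ keywords and takes only $O(mU/\lambda)$ bits. Appendix~\ref{app:few} constructs the skeleton and completes the proof of Theorem~\ref{thm:few}.

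\subsection{Privacy and Utility Analysis}

\begin{theorem}\label{thm:alg}
ORBIT is $\epsilon$-differentially private and its output is $k$-anonymous. If $\max(2,\lambda^{28})\le k\le U$, then its expected distortion on every log $S$ is at most
\[
\OPT_k(S)+O\!\left(\frac{mU\log\lambda}{\epsilon\sqrt{\log k}}\right).
\]
\end{theorem}

\begin{proof}
Replacing one history changes each $\dist(S,T)$ by at most one. Each weight in Step 2, and their sum $Z$, therefore changes by a factor of at most $e^{\epsilon/2}$. This proves privacy.

The entropy of the output, in nats, equals $\frac\epsilon2\mathbb E[\dist(S,T)]+\ln Z$ and is at most $\ln N(U,m,k)$. Since $\ln Z\ge-\frac\epsilon2\OPT_k(S)$, the expected distortion is at most $\OPT_k(S)+\frac2\epsilon\ln N(U,m,k)$. Now apply Theorem~\ref{thm:few}.
\end{proof}

The bound does not depend on the keyword domain. This is consistent with the impossibility theorem of~\cite{GMWXG}, which concerns algorithms that publish the names of keywords.

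\subsection{Separation Result}

The \emph{excess} of an algorithm over a class of logs is the maximum, over inputs $S$, of its expected distortion minus the distance from $S$ to the class.

\begin{corollary}
Fix $\epsilon>0$ and $m=3$, and let $k=U^{1-o(1)}$ be as in Theorem~\ref{thm:lower}. The least excess of an $\epsilon$-differentially private algorithm over the $k$-duplicate logs is at most $U^{o(1)}$. Over the $k$-anonymous logs it is $o(U)$, but at least $U^{1-o(1)}$.
\end{corollary}

\begin{proof}
A $k$-duplicate log is described by at most $U/k$ histories and their multiplicities, which takes $O(m\lambda U/k)$ bits. Run ORBIT on this shorter list. The second statement combines Theorems~\ref{thm:lower} and~\ref{thm:alg}.
\end{proof}

\section{Related Work}

For $m=1$ a pseudonymized log is an anonymized histogram. Blocki, Datta and Bonneau~\cite{BDB} publish it by combining the exponential mechanism with a count of integer partitions, and ORBIT follows this pattern. Suresh~\cite{Sur} and Manurangsi~\cite{Man} determined the optimal error, which is $\Theta(\sqrt U)$ for fixed $\epsilon$. For bounded-degree graphs promised to be hyperfinite, Fichtenberger et al.~\cite{FGMS} show that every property can be tested privately. Theorem~\ref{thm:alg} needs no such promise.

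Anonymity through automorphisms was studied for social networks by Hay et al.~\cite{Hay} and Wu et al.~\cite{Wu}, with related notions in~\cite{ZCO,CFL}. Li, Qardaji and Su~\cite{LQS} show that certain $k$-anonymization methods become approximately differentially private after sampling. Epasto et al.~\cite{EEMM} prove that sparse user--feature graphs cannot be published accurately with strong differential privacy when the vertices keep their names. We know of no earlier bound that compares differential privacy with the optimum under Definition~\ref{def:anon} on arbitrary logs.

Lemma~\ref{lem:chain} is a nonlinear counterpart of the chain arguments that Kov\'acs and Newman~\cite{KN} and Bryant, Kov\'acs and Robinson~\cite{BKR} use to bound numbers of generators of modules and transitive groups. Passing to a well-chosen Sylow subgroup follows Lucchini, Menegazzo and Morigi~\cite{LMM}. In our setting there is no dimension to count, and the telescoping product of orbit sizes takes its place.

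\section{Beyond Search Logs}\label{sec:beyond}

A graph of valency $d$ is a log with $m=d$, whose users are the vertices and whose keywords are the edges. It is vertex-transitive exactly when this log is $U$-anonymous. Let $\mathrm{VT}_d(n)$ be the number of connected vertex-transitive graphs of valency $d$ with at most $n$ vertices, up to isomorphism.

Poto\v cnik, Spiga and Verret~\cite{PSV} proved that for $d\ge3$ the corresponding number of Cayley graphs is $2^{\Theta(d\log^2n)}$, and conjectured the same growth for $\mathrm{VT}_d(n)$. The next theorem shows that the growth is much faster for some fixed valencies. To our knowledge both of its bounds are new.

\begin{theorem}\label{thm:vt}
\begin{enumerate}
\item For every fixed $d$, $\log\mathrm{VT}_d(n)=O(n\log\log n/\sqrt{\log n})$.
\item For every $\gamma>0$ there is a $d$ with $\log\mathrm{VT}_d(n)\ge n^{1-\gamma}$ for all large $n$. Also, $\log\mathrm{VT}_{11}(n)\ge n^{1/2-o(1)}$.
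\item For every $\gamma>0$ there are infinitely many $U$ with $\log N(U,3,U)\ge U^{1-\gamma}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:vt}. In particular, almost all connected vertex-transitive graphs of valency 11 are not Cayley graphs. By the last part, a log can hold $U^{1-\gamma}$ bits even if all of its users are indistinguishable from one another.

\section{Conclusions}

For pseudonymized logs with bounded histories and sufficiently large $k$, differential privacy matches the optimal $k$-anonymization up to a vanishing fraction of the users. Under $\epsilon$-differential privacy this fraction does not decay like any power of $k$, because symmetric logs can hold far more information than logs made of duplicates.

Several questions remain. For polynomially large $k$, Theorems~\ref{thm:many} and~\ref{thm:few} leave the exponent of $\log k$ between $1/2$ and $7/2$. The gap between Theorems~\ref{thm:lower} and~\ref{thm:alg} is wider. We do not know whether Theorem~\ref{thm:alg} can be achieved in polynomial time, or whether probabilistic differential privacy allows a smaller excess.

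\begin{thebibliography}{99}\small

\bibitem{BDB} J. Blocki, A. Datta, and J. Bonneau. Differentially private password frequency lists. In \emph{NDSS}, 2016.

\bibitem{BTK} N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. \emph{Nieuw Arch. Wiskunde}, 23, 1951.

\bibitem{BKR} R. M. Bryant, L. G. Kov\'acs, and G. R. Robinson. Transitive permutation groups and irreducible linear groups. \emph{Quart. J. Math.}, 46, 1995.

\bibitem{CFI} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.

\bibitem{CFL} J. Cheng, A. W.-C. Fu, and J. Liu. K-isomorphism: privacy preserving network publication against structural attacks. In \emph{SIGMOD}, 2010.

\bibitem{DM} J. D. Dixon and B. Mortimer. \emph{Permutation Groups}. Springer, 1996.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

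\bibitem{EEMM} A. Epasto, H. Esfandiari, V. Mirrokni, and A. Mu\~noz Medina. Smooth anonymity for sparse graphs. arXiv:2207.06358.

\bibitem{FGMS} H. Fichtenberger, A. Gentle, T. Mukherjee, and S. Sen. Private graph property testing. arXiv:2609.14394.

\bibitem{GMWXG} M. G\"otz, A. Machanavajjhala, G. Wang, X. Xiao, and J. Gehrke. Publishing search logs -- a comparative study of privacy guarantees. arXiv:0904.0682.

\bibitem{HT} M. Hardt and K. Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem{Hay} M. Hay, G. Miklau, D. Jensen, D. Towsley, and P. Weis. Resisting structural re-identification in anonymized social networks. \emph{PVLDB}, 1, 2008.

\bibitem{Kho} M. Khovanov. Crossingless matchings and the cohomology of $(n,n)$ Springer varieties. \emph{Commun. Contemp. Math.}, 6, 2004.

\bibitem{KLST} W. Kimmerle, R. Lyons, R. Sandling, and D. N. Teague. Composition factors from the group ring and Artin's theorem on orders of simple groups. \emph{Proc. London Math. Soc.}, 60, 1990.

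\bibitem{KKMN} A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. In \emph{WWW}, 2009.

\bibitem{KN} L. G. Kov\'acs and M. F. Newman. Generating transitive permutation groups. \emph{Quart. J. Math.}, 39, 1988.

\bibitem{KNPT} R. Kumar, J. Novak, B. Pang, and A. Tomkins. On anonymizing query logs via token-based hashing. In \emph{WWW}, 2007.

\bibitem{LQS} N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy: or, $k$-anonymization meets differential privacy. arXiv:1101.2604.

\bibitem{LMM} A. Lucchini, F. Menegazzo, and M. Morigi. Asymptotic results for transitive permutation groups. \emph{Bull. London Math. Soc.}, 32, 2000.

\bibitem{Man} P. Manurangsi. Tight bounds for differentially private anonymized histograms. arXiv:2111.03257.

\bibitem{Mar} A. Mar\'oti. On the orders of primitive groups. \emph{J. Algebra}, 258, 2002.

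\bibitem{MR} L. Mattner and B. Roos. Maximal probabilities of convolution powers of discrete uniform distributions. \emph{Statist. Probab. Lett.}, 78, 2008.

\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{MN} R. Motwani and S. U. Nabar. Anonymizing unstructured data. arXiv:0810.5582.

\bibitem{PSV} P. Poto\v cnik, P. Spiga, and G. Verret. Asymptotic enumeration of vertex-transitive graphs of fixed valency. \emph{J. Combin. Theory Ser. B}, 122, 2017.

\bibitem{Sur} A. T. Suresh. Differentially private anonymized histograms. In \emph{NeurIPS}, 2019.

\bibitem{Wu} W. Wu, Y. Xiao, W. Wang, Z. He, and Z. Wang. K-symmetry model for identity anonymization in social networks. In \emph{EDBT}, 2010.

\bibitem{ZCO} L. Zou, L. Chen, and M. T. \"Ozsu. K-automorphism: a general framework for privacy preserving network publication. \emph{PVLDB}, 2, 2009.

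\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Counting Anonymous Logs: Proof of Theorem~\ref{thm:few}}\label{app:few}

Put $n=(m+1)U\le2^\lambda$ and $L=\lambda^7$, so that $k\ge L^4$. A log has at most $n$ users and keywords in total. We use three published facts. The first two depend on the classification of finite simple groups.

\begin{enumerate}
\item[(F1)] There are at most two finite simple groups of any given order~\cite{KLST}.
\item[(F2)] A finite simple group that is not alternating and has a proper subgroup of index at most $n$ has order at most $n^{1+\log n}$, unless it is one of four Mathieu groups~\cite[Theorem 1.1]{Mar}.
\item[(F3)] Let $r\ge10$ and $1\le s\le r/2$. A subgroup of the alternating group $A_r$ of index less than $\frac12\binom rs$ contains the pointwise stabilizer of a set of fewer than $s$ points~\cite[Theorem 5.2A]{DM}.
\end{enumerate}

\begin{lemma}\label{lem:actions}
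At most $2^{O(\lambda^2)}$ finite simple groups have a proper subgroup of index at most $n$. Let $T$ be one of them and let $a\le n^2$, with $a\le2\lambda$ if $T$ is abelian. Then $T^a$ has at most $2^{O(\lambda^6)}$ inequivalent transitive actions on at most $n$ points.
\end{lemma}

\begin{proof}
If $T=A_r$ is nonabelian then $r\le n$. Together with (F1) and (F2), this gives the first claim.

In each action at most $2\lambda$ factors of $T^a$ act nontrivially. We need to check this only for nonabelian $T$. The orbits of a product of some of the factors all have the same size. Starting from the trivial group, we can thus add factors that at least double this size, and reach a transitive product of at most $\lambda$ factors. The remaining factors centralize a transitive group, so their image is semiregular and has order at most $n$. The kernel of the action is a product of factors. Hence at most $\lambda$ of the remaining factors act nontrivially. There are $2^{O(\lambda^2)}$ choices for the set of active factors, so we may assume $a\le2\lambda$.

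Next, $T$ has a subgroup $T_0$ of index $2^{O(\lambda^2)}$ such that every subgroup of $T$ of index at most $n$ contains a conjugate of $T_0$. If $T=A_r$ with $r\ge10\lambda$, take the pointwise stabilizer of $\lambda$ points. Here (F3) applies because $\frac12\binom r\lambda\ge\frac12 10^\lambda>n$. In all other cases $|T|\le2^{O(\lambda^2)}$, and we take $T_0=1$.

A point stabilizer meets each factor in a subgroup of index at most $n$. So some point stabilizer contains $T_0^a$, whose index $Q$ is at most $2^{O(\lambda^3)}$. Every subgroup containing $T_0^a$ is generated by $T_0^a$ and at most $\log Q$ of its cosets. There are thus at most $Q^{\log Q}\le2^{O(\lambda^6)}$ such subgroups, and a point stabilizer determines the action.
\end{proof}

\paragraph{The skeleton.}
Let $S$ be $k$-anonymous and let $G=\Aut(S)$. Choose a chief series $1=N_0<N_1<\dots<N_\rho=G$. Each $N_j$ is normal in $G$, and $N_j/N_{j-1}\cong T_j^{a_j}$ for a simple group $T_j$. Both $\rho$ and $a_j$ are at most $\log|G|\le n^2$.

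A \emph{$j$-block} is an orbit of $N_j$ on users or on keywords. Its \emph{children} are the $(j-1)$-blocks inside it, and $N_j/N_{j-1}$ permutes them transitively. By normality, $G$ permutes the $j$-blocks, so those within one $G$-orbit have equal size.

For a user $u$, let $j\ge1$ be least such that the $j$-block of $u$ has at least $L$ users. This index exists and is constant on each $G$-orbit. Call the $j$-block of $u$ its \emph{big block}, and its $(j-1)$-block its \emph{small block}. The \emph{envelope} $V_u$ is the union of the histories in the small block of $u$. Equivalently, it is the union of the $(j-1)$-blocks of the keywords in $S_u$. Thus $S_u\subseteq V_u$ and $|V_u|\le mL$.

The \emph{skeleton} consists of the following data on the users and keywords:
\begin{itemize}
\item the partitions of the users into $G$-orbits, big blocks and small blocks;
\item the envelopes $V_u$;
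\item for each big block $B$, of level $j$, the permutation group $K_B$ that $N_j$ induces on the small blocks of $B$.
\end{itemize}
All of these data are preserved by $G$.

\begin{lemma}\label{lem:skeleton}
Up to isomorphism there are at most $2^{O(mU/\lambda)}$ skeletons.
\end{lemma}

\begin{proof}
For each $j$ we fix a power $\tilde K_j$ of $T_j$ and a homomorphism $\tilde K_j\to N_j/N_{j-1}$, such that both groups induce the same permutation group on the children of every $j$-block. If $T_j$ is nonabelian, take an isomorphism from $T_j^{a_j}$. If $T_j$ has prime order $p$, take a random homomorphism from $T_j^{\lambda+1}$. In this case the group induced on a block with $b$ children is elementary abelian of order $b$. It has fewer than $b$ maximal subgroups, and each contains the random image with probability $p^{-\lambda-1}$. The values $b$ sum to at most $n$ over all $j$-blocks, so some homomorphism works for all of them.

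For each group $T^a$ and each equivalence class of its transitive actions, fix in advance a \emph{model} on a set $\{1,\dots,b\}$. Number the children of every $j$-block by an equivalence with the model of their $\tilde K_j$-action. A keyword is then identified by its $G$-orbit and its sequence of child numbers. We record two lists.

First, for each $G$-orbit of keywords, record the levels at which its blocks have more than one child, and the numbers of children. There are at most $\lambda$ such levels, so this takes $O(\lambda^2)$ bits. There are at most $mU/k$ such orbits, since each meets the history of a chosen representative of some user orbit. This list determines the set of keywords, with all their blocks and child numbers.

Second, consider each big block $B$, of level $j$. Record which user orbit contains it, the level $j$, the group $\tilde K_j$, the model of its children, and the size of a child. Choose a user $u$ in child number 1. Record each keyword of $S_u$, and the model of the children of that keyword's $j$-block. As $B$ has more than one child, $T_j$ has a proper subgroup of index at most $n$. By Lemma~\ref{lem:actions}, the record of $B$ takes $O(m\lambda^6)$ bits.

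The lists determine the partitions of the users and the groups $K_B$. They also determine the envelopes. For $g\in\tilde K_j$, the envelope of every user in child $g(1)$ of $B$ is the union of the images under $g$ of the $(j-1)$-blocks of the keywords in $S_u$. These images can be read from the recorded models. There are at most $U/L$ big blocks, so the total length is $O(mU\lambda^6/L)=O(mU/\lambda)$.
\end{proof}

\paragraph{Stages and cells.}
Fix a skeleton on concrete sets of users and keywords. Let $\mathcal X$ be the set of $k$-anonymous logs that have this skeleton for some chief series. Let $\Gamma$ be the group of automorphisms of the skeleton that preserve each of its user orbits. Then $\Gamma$ permutes $\mathcal X$, and $\Aut(S)\le\Gamma$ for every $S\in\mathcal X$. It suffices to count the orbits of $\Gamma$ on $\mathcal X$.

We divide the users into a sequence of \emph{stages}, and each stage into \emph{units} of equal size. Go through the user orbits $O$ in a fixed order.
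\begin{enumerate}
\item[(i)] If the big blocks in $O$ have size at most $\sqrt{|O|}$, then $O$ is one stage, and its units are its big blocks.
\item[(ii)] Otherwise each big block in $O$ is a stage, and its units are its small blocks.
\end{enumerate}
In both cases the number $b$ of units in a stage is at least $\sqrt k/L\ge k^{1/4}$.

Write $b=\prod_pp^{\nu_p}$. Since $\sum_p(\ln p)/p^2<1$, we have $\ln b\le\max_pp^2\nu_p$. We can therefore fix for the stage a prime power $p^\nu$ dividing $b$ with
\begin{equation}\label{eq:prime}
p\sqrt\nu\ge\sqrt{\ln b}\ge\tfrac12\sqrt{\ln k}.
\end{equation}
Consider partitions of the units into \emph{cells} whose sizes are powers of $p$ that are at least $p^\nu$. Such a partition \emph{fits} $S$ if its cells are the orbits of a subgroup of $\Aut(S)$ that preserves both the stage and the union of all earlier stages.

For a stage with $s$ users there is a list of at most $2^{\lambda s/L}$ partitions, depending only on the skeleton, such that every $S\in\mathcal X$ is fitted by one of them. In case (i), list all the partitions. There are at most $b^b$, and $b\le s/L$. By $(*)$, the orbits of a Sylow $p$-subgroup of $\Aut(S)$ fit $S$. In case (ii), one partition suffices: the orbits of a fixed Sylow $p$-subgroup of $K_B$. Indeed, its preimage in $N_j$ preserves every user orbit and every big block of $O$.

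\paragraph{Filling in the histories.}
A \emph{partial log} assigns histories to the users processed so far. We maintain a list of partial logs such that every member of $\mathcal X$ has an image under $\Gamma$ that extends one of them. Initially the list holds the empty assignment.

At the start of a stage, pair each partial log with each of the partitions above. During the stage we maintain that every member of $\mathcal X$ has an image $S$ which, for some pair in the list, extends the partial log and is fitted by the partition.

Take a pair and its next cell $I$. Let $\Delta$ be the subgroup of $\Gamma$ that maps the partial log to itself and preserves every cell of the partition. For a unit $v\in I$, let $Y_v$ be the set of assignments that give each user $u\in v$ at most $m$ keywords from $V_u$. Then $|Y_v|\le(3L)^{m|v|}$, and $\Delta$ acts as in Lemma~\ref{lem:chain}. Extend the partial log by one representative of each $\Delta$-orbit of homogeneous sections.

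To check the invariant, let $S$ extend the old partial log and be fitted by the partition. The subgroup of $\Aut(S)$ that witnesses this preserves the set of processed users, so it lies in $\Delta$. It is transitive on $I$, so the restriction of $S$ to $I$ is a homogeneous section. Hence $\delta S$ extends one of the new partial logs for some $\delta\in\Delta$. Since $\delta$ preserves the cells and the union of the earlier stages, the partition also fits $\delta S$.

By Lemma~\ref{lem:chain} and \eqref{eq:prime}, a cell containing $s'$ users gives at most $(3L)^{O(ms'/\sqrt{\log k})}$ extensions. Multiplying over all cells and stages, and then by the number of skeletons, we obtain
\[
\log N(U,m,k)\le O\!\left(\frac{mU\log(3L)}{\sqrt{\log k}}\right)+\frac{\lambda U}{L}+O\!\left(\frac{mU}{\lambda}\right).
\]
Since $L=\lambda^7$ and $\log k\le\lambda$, this is $O(mU\log\lambda/\sqrt{\log k})$. \qed

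\subsection{Proof of Theorem~\ref{thm:vt}}\label{app:vt}

Part 1 follows from Theorem~\ref{thm:few} with $m=d$ and $k=U$, summed over $U\le n$. We prove parts 2 and 3 together.

\paragraph{The logs.}
Fix $h\ge2$ and put $r=\lfloor h/2\rfloor$ and $H=\F^h$. Let $C$ be the space of functions $H\to\F$ of degree less than $r$. It contains the constants and is invariant under translation. Let $t\ge5$. A \emph{point} is an element $g=(g_i)_{i\in\mathbb Z_t}$ of $H^t$. A \emph{line in direction $i$} is obtained by letting $g_i$ vary while the other coordinates $g_{-i}$ stay fixed.

Let $I_i$ be the space of functions $H^t\to\F$ whose restriction to every line in direction $i$ lies in $C$, and let $I=\sum_iI_i$. Thus $I$ is spanned by the multilinear monomials that have degree less than $r$ in the bits of some $g_i$.

For a tuple $b=(b_i)_{i\in\mathbb Z_t}$ of functions $H^t\to\F$, the log $X_b$ has a user $(g,i,s,y)$ for each $g\in H^t$, $i\in\mathbb Z_t$, $s\in\F$ and $y\in C$. We call $i$ the user's \emph{position}. The user holds three keywords:
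\[
(g,i,s),\qquad\big(g,\ i+1,\ s+y(g_i)+b_i(g)\big),\qquad[i,g_{-i},y].
\]
The first two are its \emph{incoming} and \emph{outgoing wires}, and the third is its \emph{line keyword}. The number of users is $U=2t|C|2^{ht}$.

Given functions $u_i\colon H^t\to\F$ and $c_i\in I_i$, add $u_i(g)$ to the last entry of each wire $(g,i,s)$. To the last entry of each line keyword in direction $i$, add the restriction of $c_i$ to its line. This \emph{shift} is an isomorphism $X_b\to X_{b'}$ that preserves the point and position of each user, where
\[
b'_i=b_i+u_i+u_{i+1}+c_i .
\]
Every tuple of functions with sum zero has the form $(u_i+u_{i+1})_i$. So a shift from $X_b$ to $X_{b'}$ exists whenever $\sum_ib_i+\sum_ib'_i\in I$.

Let $\mathcal B$ be the set of functions that are sums of monomials of degree exactly $r$ in every $g_i$ and are invariant under rotation of the $t$ coordinates. Its members are distinct modulo $I$, and
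\[
\log|\mathcal B|\ge\binom hr^t\Big/t .
\]
For each $\beta\in\mathcal B$ choose $b$ with $\sum_ib_i=\beta$, and write $X_\beta$ for $X_b$.

\paragraph{Transitivity.}
Translating the argument of a monomial adds only monomials of lower degree in some $g_i$. So a translation of $H^t$ changes $\beta$ by an element of $I$, and a rotation does not change it at all. Each of these maps, followed by a shift, gives an automorphism of $X_\beta$. Together they are transitive on the pairs $(g,i)$.

The shift with all $u_i=1$ and all $c_i=0$ is an automorphism that changes $s$. For $y_0\in C$, take $c_i(g)=c_{i+1}(g)=u_{i+1}(g)=y_0(g_i)$ and all other functions zero. This is allowed because $y_0(g_i)$ is constant in direction $i+1$. It is an automorphism that adds $y_0$ to $y$ at position $i$. Hence $X_\beta$ is $U$-anonymous.

\paragraph{Few of the logs are isomorphic.}
A wire is held by $2|C|$ users and a line keyword by $2^{h+1}$ users. These numbers differ, because $\dim C$ is either 1 or larger than $h$. So an isomorphism $X_b\to X_{b'}$ maps wires to wires.

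Link two wires if some user holds both. The connected components of this relation correspond to the points, so the isomorphism permutes the points. Two distinct points lie on a line exactly when they have users with a common line keyword. The permutation is therefore an automorphism of the Hamming graph on $H^t$, which has $(2^h!)^t\,t!$ automorphisms.

Suppose that the isomorphism fixes every point. Then it maps each line keyword to one on the same line. So it preserves the position of every user, and hence of every wire. It therefore acts on the wires by $s\mapsto s+u_i(g)$ for some functions $u_i$. If it maps $[i,g_{-i},y]$ to $[i,g_{-i},y']$, then comparing the two wires of a user gives
\[
b_i(g)+b_i'(g)+u_i(g)+u_{i+1}(g)=y(g_i)+y'(g_i)
\]
for all $g$ on that line. The left side thus belongs to $I_i$. Summing over $i$ shows that $\sum_ib_i+\sum_ib_i'\in I$.

It follows that an isomorphism class contains $X_\beta$ for at most $(2^h!)^t\,t!$ members $\beta$ of $\mathcal B$. For fixed $h$ and $t\to\infty$, the logarithm of the number of classes is therefore at least
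\begin{equation}\label{eq:vt}
\binom hr^t\Big/t-O(t\log t)=U^{\kappa-o(1)},\qquad\text{where }\kappa=\frac1h\log\binom hr .
\end{equation}
Since $\kappa\ge1-\log(h+1)/h$, this proves part 3.

\paragraph{The graphs.}
Form a graph on the users of $X_\beta$. Join two users by a \emph{line edge} if they have the same line keyword. Join them by a \emph{wire edge} if the outgoing wire of one is the incoming wire of the other. The valency is $d=2|C|+2^{h+1}-1$. Wire edges connect all users of a point, and line edges connect the points, so the graph is connected. The automorphisms constructed above preserve both kinds of edges, so it is vertex-transitive.

We show that the graph determines the log. Every line edge lies in a triangle. A triangle containing a wire edge would have two vertices at the same position, since $t\ge5$. These would share their point, their function $y$, and either their incoming or their outgoing wire, so they would be equal. Hence the line edges are exactly the edges in triangles, and their components give the line keywords.

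The users holding a given wire form a complete bipartite graph $K_{|C|,|C|}$ of wire edges. Conversely, consider any such subgraph of wire edges. If one side contained users at two different positions, then all users on the other side would have the same incoming wire and the same outgoing wire. There are only $|C|/2$ such users. So each side has a single position, and the subgraph belongs to one wire. This recovers the wires.

Non-isomorphic logs therefore give non-isomorphic graphs, and \eqref{eq:vt} bounds $\log\mathrm{VT}_d(U)$ from below. For fixed $h$, consecutive values of $U$ have bounded ratio, so $\log\mathrm{VT}_d(n)\ge n^{\kappa-o(1)}$ as $n\to\infty$. Taking $h$ large gives the first claim of part 2. Taking $h=2$ gives $|C|=2$, $d=11$ and $\kappa=1/2$, which is the second. \qed

\end{document}
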